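# Continuous-time distributed Nash equilibrium seeking without time-scale separation: an exact network condition for strongly convex potential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer-based Nash equilibrium seeking is normally proved to converge only when the consensus gain exceeds a threshold that depends on the whole game and the whole network. We determine exactly when this threshold can be dropped for weighted potential games whose potential is strongly convex with Lipschitz gradient, over a fixed strongly connected digraph with Laplacian $L$. The algorithms combine projected gradient play with a linear leader-following observer, and player $j$ feeds back a fraction $\beta_j\in[0,1]$ of the disagreement about its own decision. They converge in all such games at every gain if and only if
$$(1-\beta_j)\sup_{\nu>0}\nu\,\mathrm{Im}\,[(\iota\nu I+L)^{-1}]_{jj}\le\beta_j\quad\text{for every }j .$$
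If this fails, then for each gain some such game, with decisions of sufficiently high dimension, has a periodic orbit. Without feedback, every connected undirected graph satisfies the condition, whereas the unit-weight directed ring does so exactly when it has at most twelve players. Under the same condition, for exact potentials, compact decision sets and a common clock, a penalty variant reaches the variational generalized Nash equilibrium under smooth convex shared constraints at every gain.

**Keywords:** Potential game; Nash equilibrium; Distributed observer; Time-scale separation; Directed graph

## 1. Introduction

In a game played over a network, a player's cost may depend on decisions that it cannot observe. The standard remedy is to estimate those decisions by consensus and to evaluate gradients at the estimates. Convergence is then proved by making consensus much faster than play. The required ratio of speeds depends on the private costs of all players and on the global topology, so no player can compute it.

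In discrete time, the separation takes the form of vanishing step sizes (Salehisadaghiani & Pavel, 2016), or of step sizes and consensus weights restricted by global constants (Pavel, 2020; Tatarenko, Shi, & Nedić, 2021). Bianchi and Grammatico (2020) obtain results of both kinds for unbalanced digraphs. They also observe convergence with steps 400 times their theoretical bound.

In continuous time, Ye and Hu (2017) combine gradient play with a leader-following observer. Their theorems require separated time scales even for quadratic potential games on undirected graphs. Gadjov and Pavel (2019) add a consensus term to each player's own decision. They avoid a gain condition when the extended pseudo-gradient is monotone, but on the whole space this hypothesis forces each partial gradient to be independent of the opponents' decisions. Other works adapt the gains online (Bianchi & Grammatico, 2021; De Persis & Grammatico, 2019) or use different observers (Cao & Yin, 2026).

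Our starting point is the work of Zou, Huang, Meng, and Ren (2021), who carry the observer design to directed graphs and nonlinear shared constraints. Their analysis rests on time-scale separation, and its conclusion is convergence to a neighborhood that shrinks as the gain grows. They test it at gain 100 on costs of the weighted potential form $f_i=m_if$. This raises two questions. Is a fast observer needed at all in potential games? Does one-way communication change the answer?

We answer both for strongly convex potentials and a family of algorithms that joins the two architectures above. There are three contributions.

1. We attach to each player an explicit number, its *echo index*, which depends only on the graph. One inequality per player on this number guarantees global convergence at every gain. It holds on all connected undirected graphs. With full feedback, it holds on all strongly connected digraphs.
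2. The inequality is necessary when decisions may have any finite dimension. If it fails for one player, we construct an identical-interest game with a periodic orbit. Linearization does not reveal the criterion: on some digraphs all unconstrained quadratic games of the class are stable at all gains, yet a non-quadratic one oscillates.
3. For exact potentials and compact decision sets, a time-varying penalty extends the guarantee to nonlinear convex shared constraints. Convergence is exact and needs no constraint qualification.

To our knowledge, neither direction of the criterion was known, but several tools are borrowed. Weighted sums of a convex function are classical Lyapunov functions for averaging (see Touri & Nedić, 2014). Passivity was brought to networked equilibrium seeking by Gadjov and Pavel (2019). Building cycles by convex interpolation follows Taylor, Hendrickx, and Glineur (2017) and Goujaud, Taylor, and Dieuleveut (2023). Kharitenko and Scherer (2022) showed, for centralized Lur'e systems, that a multiplier test can become exact in high dimension. Related penalty and primal schemes appear in Attouch and Czarnecki (2010), Sun and Hu (2021), and Tatarenko, Latafat, and Bemporad (2026).

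Section 2 collects the tools and Section 3 formulates the problem. Section 4 states and proves the criterion, Section 5 evaluates it on examples, and Section 6 concludes.

*Notations.* The imaginary unit is $\iota$, the Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is a vector of ones. We identify $\mathbb C^K$ with $\mathbb R^{2K}$ through $\langle x,y\rangle=\mathrm{Re}\sum_r\overline{x_r}y_r$. Matrices indexed by players act on each component of a vector decision separately. The mean of a periodic function $b$ is $\mathrm{av}(b)$. The positive constants $c,C$ may change from line to line and depend on the game, the graph, the gain and the initial state, but not on time.

## 2. Preliminaries

### 2.1. Function properties

A differentiable function $\Psi$ is $\omega$-strongly convex if $\Psi(y)\ge\Psi(x)+\langle\nabla\Psi(x),y-x\rangle+\frac\omega2\|y-x\|^2$ for all $x,y$. We use two known results.

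**Lemma 2.1** (Azagra, Le Gruyer, & Mudarra, 2018). *Let $E\subset\mathbb R^p$, $v:E\to\mathbb R$, $G:E\to\mathbb R^p$ and $M>0$ satisfy*
$$v(y)-v(x)-\langle G(x),y-x\rangle\ge\frac1{2M}\|G(y)-G(x)\|^2,\qquad x,y\in E .$$
*Then some convex $\Psi:\mathbb R^p\to\mathbb R$ with Lipschitz gradient has $\Psi=v$ and $\nabla\Psi=G$ on $E$.*

**Lemma 2.2** (positive real lemma; see Rantzer, 1996). *Consider a controllable linear system with state $y$, scalar input $u$, scalar output $w$ and Hurwitz state matrix. If its transfer function has non-negative real part on the imaginary axis, there is $P\succeq0$ such that $\frac{d}{dt}(y^TPy)\le uw$ along all trajectories.*

### 2.2. Projection operator

For a closed convex set $\Omega$ and $x\in\Omega$, let $\Pi_\Omega(x,v)$ be the projection of $v$ onto the tangent cone at $x$. Moreau's decomposition gives $\Pi_\Omega(x,v)=v-\xi$, where
$$\|\xi\|\le\|v\|,\qquad\langle\xi,\Pi_\Omega(x,v)\rangle=0,\qquad\langle\xi,x-y\rangle\ge0\quad(y\in\Omega).\tag{1}$$
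Let $v(t,x)$ be continuous and uniformly Lipschitz in $x$. Then $\dot x=\Pi_\Omega(x,v(t,x))$ has a unique absolutely continuous solution from each point of $\Omega$, and the solution depends continuously on that point (Brezis, 1973). Differential relations below hold almost everywhere.

### 2.3. Graph theory

The players $\mathcal V=\{1,\dots,n\}$, $n\ge2$, communicate over a fixed strongly connected digraph $\mathcal G$. The weight $a_{ik}\ge0$ is positive when $i$ receives from $k$, and $a_{ii}=0$. Put $d_i=\sum_ka_{ik}$ and $L=[l_{ik}]=\mathrm{diag}\{d_i\}-[a_{ik}]$. There is a positive probability vector $\pi=(\pi_i)$ with $\pi^TL=0$, and the range of $L$ is its orthogonal complement.

Let $L_j$ be $L$ with row and column $j$ deleted, and let $a_j=(a_{jk})_{k\ne j}$. Define
$$R(s)=(sI+L)^{-1},\qquad\zeta_j(s)=s+d_j-a_j^T(sI+L_j)^{-1}L_j\mathbf 1 .\tag{2}$$

**Lemma 2.3.** *The following hold for every $j\in\mathcal V$.*

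1. *The matrix $-(L_j+\beta\mathbf 1a_j^T)$ is Hurwitz for every $\beta\ge0$.*
2. *For $\nu>0$, the matrix $R(\iota\nu)$ exists, $R_{jj}(\iota\nu)=1/\zeta_j(\iota\nu)$, $\mathrm{Re}\,\zeta_j(\iota\nu)\ge0$ and $\mathrm{Im}\,\zeta_j(\iota\nu)\ge\nu-d_j$.*

**Proof.** See Appendix A. ■

**Definition 2.1** (*Echo index*). The echo index of player $j$ is
$$\varrho_j=\sup_{\nu>0}\nu\,\mathrm{Im}\,R_{jj}(\iota\nu).$$

The index is finite, because $sR(s)$ is bounded on the imaginary axis. It does not change when all weights are multiplied by one constant. The last term of (2) describes the copies of $x_j$ that return to player $j$ through the network. A positive index means that, at some frequency, this echo is late enough and strong enough to make $\mathrm{Im}\,\zeta_j$ negative.

## 3. Problem statement

Player $i$ chooses $x_i$ in a non-empty closed convex set $\Omega_i\subset\mathbb R^{p_i}$ and has a cost $f_i(x)$, where $x=\mathrm{col}(x_1,\dots,x_n)\in\mathbb R^p$. Both $f_i$ and $\Omega_i$ are private. There may also be a shared constraint $g(x)\le0$ known to everyone. Put $\Omega=\prod_i\Omega_i$ and $\mathcal Q=\{x\in\Omega:g(x)\le0\}$.

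**Definition 3.1** (*Generalized Nash equilibrium*). A profile $x^*\in\mathcal Q$ is a generalized Nash equilibrium if $f_i(x^*)\le f_i(x_i,x^*_{-i})$ whenever $i\in\mathcal V$ and $(x_i,x^*_{-i})\in\mathcal Q$. Without a shared constraint it is a Nash equilibrium.

**Assumption 3.1** (*Potential*). There are constants $m_i>0$, $\omega>0$ and an $\omega$-strongly convex $\Phi:\mathbb R^p\to\mathbb R$ with Lipschitz gradient such that $\nabla_{x_i}f_i=m_i\nabla_{x_i}\Phi$ for all $i$.

**Assumption 3.2** (*Shared constraint*; used only in Theorem 4.3). All $m_i$ equal one, $\Omega$ is compact and $\mathcal Q\ne\emptyset$. The finitely many components $g_l$ of $g$ are convex with locally Lipschitz gradients.

**Remark 3.1.** Assumption 3.1 describes weighted potential games (Monderer & Shapley, 1996). No player needs to know $\Phi$, its constants or the weights. The unique minimizer $x^*$ of $\Phi$ over $\mathcal Q$ is a generalized Nash equilibrium, and it is the variational one when all $m_i=1$. Without a shared constraint, $x^*$ is the only Nash equilibrium, because the players' optimality conditions together are those of $\min_\Omega\Phi$.

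We ask on which graphs the players reach $x^*$ in every such game, whatever the consensus gain.

## 4. Main results

### 4.1. Seeking algorithm synthesis

Player $i$ holds an estimate $\hat x_i=\mathrm{col}(\hat x_{i1},\dots,\hat x_{in})$ of $x$, with $\hat x_{ii}=x_i$. For a gain $\eta>0$ and parameters $\beta_j\in[0,1]$, consider
$$\dot{\hat x}_{ij}=-\eta\sum_ka_{ik}(\hat x_{ij}-\hat x_{kj}),\qquad i\ne j,\tag{3a}$$
$$\dot x_j=\Pi_{\Omega_j}\big(x_j,\,-h_j-\beta_j\eta z_j\big),\qquad z_j=\sum_ka_{jk}(x_j-\hat x_{kj}).\tag{3b}$$
Here $x_j(0)\in\Omega_j$, and the other initial estimates are arbitrary. Without a shared constraint we take
$$h_j=\nabla_{x_j}f_j(\hat x_j).\tag{4}$$

**Remark 4.1.** For $\beta_j=1$ this is the dynamics of Gadjov and Pavel (2019). For $\beta_j=0$ it is the observer architecture of Ye and Hu (2017) and Zou et al. (2021). There are two differences from the latter paper. Its observer counts the link from $j$ twice when estimating $x_j$, whereas (3a) counts it once. It also projects onto $\Omega_j$ rather than onto the tangent cone. Our theorems concern (3).

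**Theorem 4.1.** *Let $\mathcal G$ be strongly connected and $\beta_j\in[0,1]$. The following are equivalent.*

*(a) The echo indices satisfy*
$$(1-\beta_j)\varrho_j\le\beta_j,\qquad j\in\mathcal V.\tag{5}$$

*(b) For every $\eta>0$ and every game satisfying Assumption 3.1 without a shared constraint, of any dimensions $p_i$, every solution of (3)–(4) satisfies $\hat x_i(t)\to x^*$ for all $i$.*

*(c) For some $\eta>0$, no such game with $f_i=\Phi$ and $\Omega_i=\mathbb R^{p_i}$ gives (3)–(4) a non-constant periodic solution.*

Clearly (b) implies (c). Theorem 4.2 shows that (a) implies (b), and Theorem 4.4 shows that (c) implies (a).

Both proofs use the same change of variables. Let $\xi_j$ be the normal vector (1) in (3b), and put
$$u_j=-h_j-\xi_j,\qquad w_j=\dot x_j+\eta z_j .$$
Let $E_i$ embed $\mathbb R^{p_i}$ as the $i$th block of $\mathbb R^p$. Then (3) becomes
$$\dot{\hat x}_i=-\eta\sum_kl_{ik}\hat x_k+E_iw_i,\qquad u_j=\beta_jw_j+(1-\beta_j)\dot x_j .\tag{6}$$
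For $\eta=1$, signals proportional to $e^{st}$ therefore satisfy
$$\hat x_{kj}=R_{kj}(s)w_j,\qquad u_j=Y_j(s)w_j,\qquad Y_j(s)=\beta_j+(1-\beta_j)sR_{jj}(s).\tag{7}$$
Condition (5) says precisely that $\mathrm{Re}\,Y_j(\iota\nu)\ge0$ for all $j$ and all $\nu>0$. Note also that multiplying $\eta$ and all costs by one constant only rescales time.

**Remark 4.2.** On no graph can (b) be extended to all strongly monotone games. Take $\eta=1$, unconstrained scalar decisions, $\nabla_{x_1}f_1=x_1+bx_2$, $\nabla_{x_2}f_2=x_2-bx_1$, and $\nabla_{x_i}f_i=x_i$ otherwise. By (7), a solution proportional to $e^{st}$ exists when
$$(Y_1+R_{11})(Y_2+R_{22})+b^2R_{12}R_{21}=0 .$$
As $s\to\infty$, the first product tends to one and $R_{12}R_{21}\sim cs^{-r}$ with $r\ge4$. By Rouché's theorem, for large $b$ there is a root with argument close to $\pi/r$, so the system is unstable.

### 4.2. Convergence analysis

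Let $\tilde x_{*j}=(\hat x_{ij}-x_j)_{i\ne j}$, and let $\tilde x$ collect these errors. The first lemma shows that, under (5), each player sees the network as a passive system.

**Lemma 4.1.** *Suppose that (5) holds. Along any solution of (3) with continuous signals $h_j$,*
$$\mathrm{dist}(\hat x_i(t),\Omega)\le Ce^{-ct},\tag{8}$$
*and there are functions $S_j(t)$ such that*
$$0\le S_j\le C\|\tilde x\|^2+Ce^{-ct},\qquad\dot S_j\le-\langle h_j,w_j\rangle+C(\|h_j\|+\|\tilde x\|)e^{-ct}.\tag{9}$$

**Proof.** The matrix $e^{-\eta L_jt}$ is non-negative and decays exponentially. By variation of constants in (3a), $\hat x_{ij}(t)$ is an average of initial estimates and past values of $x_j$, and the initial estimates have total weight at most $Ce^{-ct}$. Since $\Omega_j$ is convex, (8) follows.

Using $z_j=-a_j^T\tilde x_{*j}$, we obtain
$$\dot{\tilde x}_{*j}=-\eta(L_j+\beta_j\mathbf 1a_j^T)\tilde x_{*j}-\mathbf 1u_j,\qquad w_j=u_j-(1-\beta_j)\eta a_j^T\tilde x_{*j}.$$
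This system is stable by Lemma 2.3. By (6), its transfer function is $1/Y_j(s/\eta)$, whose real part on the imaginary axis is non-negative by (5).

Split $\tilde x_{*j}$ into the free response and the zero-state response $y_j$. The former decays exponentially, and the latter stays in the controllable subspace. Apply Lemma 2.2 on that subspace, and let $S_j$ be $y_j^TPy_j$ summed over the components of $x_j$. This gives the first part of (9) and
$$\dot S_j\le\langle u_j,w_j\rangle+C\|u_j\|e^{-ct}.$$
By (1) and (8),
$$\langle\xi_j,w_j\rangle=\eta\sum_ka_{jk}\langle\xi_j,x_j-\hat x_{kj}\rangle\ge-C\|\xi_j\|e^{-ct},$$
and $\|\xi_j\|\le\|h_j\|+C\|\tilde x\|$. Substituting $u_j=-h_j-\xi_j$ completes the proof. ■

The second lemma shows that consensus dissipates the potential when it is evaluated at the estimates.

**Lemma 4.2.** *If $\Psi$ is $\omega'$-strongly convex, then, with $c$ independent of $\Psi$,*
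$$\sum_i\pi_i\langle\nabla\Psi(\hat x_i),\dot{\hat x}_i\rangle\le-c\,\omega'\|\tilde x\|^2+\sum_j\pi_j\langle\nabla_{x_j}\Psi(\hat x_j),w_j\rangle .$$

**Proof.** By (6) and strong convexity, the consensus terms contribute at most
$$\eta\sum_{i,k}\pi_ia_{ik}\Big(\Psi(\hat x_k)-\Psi(\hat x_i)-\frac{\omega'}2\|\hat x_k-\hat x_i\|^2\Big).$$
The values of $\Psi$ cancel because $\pi^TL=0$. Each $\hat x_{ij}-x_j$ is a block of $\hat x_i-\hat x_j$, so connectivity gives $\sum_{i,k}\pi_ia_{ik}\|\hat x_k-\hat x_i\|^2\ge c\|\tilde x\|^2$. ■

We also need an elementary estimate. Put $\delta(t)=\max_{t\le s\le t+1}\|\tilde x(s)\|$. For $i\ne j$, (3a) gives $\|\dot{\hat x}_{ij}\|\le C\|\tilde x\|$, and $x_j$ is within $\|\tilde x\|$ of $\hat x_{ij}$. Hence
$$\|x(s)-x(t)\|\le C\delta(t),\qquad t\le s\le t+1.\tag{10}$$

**Theorem 4.2.** *Suppose that Assumption 3.1 and (5) hold and that there is no shared constraint. For every $\eta>0$, every solution of (3)–(4) satisfies $\hat x_i(t)\to x^*$ for all $i$. If $\Omega=\mathbb R^p$, the convergence is exponential.*

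**Proof.** Normalize $\min_{\mathbb R^p}\Phi=0$, and let
$$W=\sum_i\pi_i\Phi(\hat x_i)+\sum_j\frac{\pi_j}{m_j}S_j .$$
The terms containing $w_j$ in Lemmas 4.1 and 4.2 cancel. Lipschitz continuity of $\nabla\Phi$ and strong convexity give $\|h_j\|+\|\tilde x\|\le C(1+W)$. Therefore
$$\dot W\le-c\|\tilde x\|^2+C(1+W)e^{-ct}.\tag{11}$$
By Gronwall's inequality $W$ is bounded, and hence so are the state and its velocity. Then (11) shows that $\tilde x$ is square integrable, and Barbalat's lemma gives $\tilde x\to0$.

Take any limit point of the trajectory. By continuous dependence, the solution starting there has $\tilde x\equiv0$, so it is constant by (3a). Then (3b) gives $\Pi_{\Omega_j}(x_j,-\nabla_{x_j}f_j(x))=0$ for all $j$, that is, $x=x^*$. This proves convergence.

Now let $\Omega=\mathbb R^p$. On $[t,t+1]$, (10) gives $\dot x_j=-m_j\nabla_{x_j}\Phi(x(t))+O(\delta(t))$. Integrating and using (10) again, we find $\|\nabla\Phi(x(t))\|\le C\delta(t)$. It follows that $W(t)\le C\delta(t)^2+Ce^{-ct}$, and that $\|\dot{\tilde x}\|\le C\delta(t)$ on the interval. The latter bound implies $\int_t^{t+1}\|\tilde x\|^2\ge c\,\delta(t)^2$. Thus (11) yields $W(t+1)\le(1-c)W(t)+Ce^{-ct}$, and $W$ decays exponentially. ■

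To handle a shared constraint, let $\psi(x)=\frac12\sum_l\max\{g_l(x),0\}^2$ and replace (4) by
$$h_j=\varepsilon(t)\nabla_{x_j}f_j(\hat x_j)+\nabla_{x_j}\psi(\hat x_j),\qquad\varepsilon(t)=(1+t)^{-1/4}.\tag{12}$$
The schedule uses a common clock but no information about the game or the graph.

**Theorem 4.3.** *Suppose that Assumptions 3.1 and 3.2 and condition (5) hold. For every $\eta>0$, every solution of (3) and (12) satisfies $\hat x_i(t)\to x^*$ for all $i$, where $x^*$ is the variational generalized Nash equilibrium.*

**Proof.** Each $\hat x_{ij}$ stays in the convex hull of $\Omega_j$ and the initial estimates of $x_j$. Solutions are therefore global, with bounded state and velocity.

Let $\Phi_t=\varepsilon(t)\Phi+\psi$. Let $y(t)$ minimize $\Phi_t$ over $\Omega$, with value $\mu(t)$, and put
$$W=\sum_i\pi_i\Phi_t(\hat x_i)-\mu+\sum_j\pi_jS_j .$$
We have $|\dot\varepsilon|=\varepsilon^5/4$, $|\dot\mu|\le C\varepsilon^5$ and $e^{-ct}\le C\varepsilon^5$. Since $\Phi_t$ is $\varepsilon\omega$-strongly convex, Lemmas 4.1 and 4.2 give
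$$\dot W\le-c\,\varepsilon\|\tilde x\|^2+C\varepsilon^5.\tag{13}$$

Fix $t$ and write $\delta=\delta(t)$, $\varepsilon=\varepsilon(t)$. For $s\in[t,t+1]$,
$$\dot x(s)+\xi(s)=-\nabla\Phi_t(x(s))+O(\delta+\varepsilon^5).$$
Taking the inner product with $x(s)-y(t)$ and using (1) and convexity, we obtain
$$\Phi_t(x(s))-\mu(t)\le-\frac12\frac{d}{ds}\|x(s)-y(t)\|^2+C(\delta+\varepsilon^5).$$
Integration over the interval, with (9) and (10), shows that $W(t)\le C(\delta+\varepsilon^5)$. Since $\tilde x$ is bounded and Lipschitz, $\int_t^{t+1}\|\tilde x\|^2\ge c\,\delta^3$. Hence (13) gives
$$W(t+1)\le W(t)-c\,\varepsilon\max\{W(t),0\}^3+C\varepsilon^5 .$$

Let $\rho=W/\varepsilon$ and fix $\gamma>0$. Since $\varepsilon(t)/\varepsilon(t+1)\le1+\varepsilon(t)^4$, the following hold for large $t$.

- If $\rho(t)\ge\gamma$, then $\rho(t+1)\le(1-c\gamma^2\varepsilon(t)^3)\rho(t)$.
- If $\rho(t)<\gamma$, then $\rho(t+1)\le2\gamma$.

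The series $\sum_t\varepsilon(t)^3$ diverges, so $\limsup\rho\le2\gamma$ along the integers. By (13) the same holds along the reals. As $\gamma$ is arbitrary, $\limsup\rho\le0$.

Strong convexity, optimality of $y$ and (8) give
$$W\ge\frac{\varepsilon\omega}2\sum_i\pi_i\|\hat x_i-y\|^2-Ce^{-ct},$$
so $\hat x_i-y\to0$. Finally, $\Phi_t(y)\le\varepsilon\Phi(x^*)$ implies $\Phi(y)\le\Phi(x^*)$ and $\psi(y)\le C\varepsilon$. Every limit point of $y(t)$ thus minimizes $\Phi$ over $\mathcal Q$ and equals $x^*$. ■

### 4.3. Necessity analysis

When (5) fails, we first prescribe a periodic motion and then build a potential that produces it. The algorithm reads only the $i$th block of $\nabla\Phi$ at $\hat x_i$, so the other blocks are free. Giving every player many small harmonics makes this freedom large enough to reduce convexity to one scalar differential inequality per player. The next proposition solves that inequality.

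**Proposition 4.1.** *Let $d,\sigma_0,c_0,M>0$, and let $F$ be smooth and $T_0$-periodic with*
$$\int_0^te^{-ds}(F(s)-\sigma_0)\,ds\ge c_0\min\{t,1\},\qquad t\ge0.\tag{14}$$
*For every sufficiently large multiple $T$ of $T_0$, there is a real $T$-periodic trigonometric polynomial $b$ that is positive off $T\mathbb Z$ and satisfies*
$$b(0)=0,\qquad\ddot b(0)>0,\qquad\mathrm{av}(b)>M,\qquad\dot b<db+F .$$

**Proof.** See Appendix B. ■

**Theorem 4.4.** *Suppose that (5) fails for some $j$. Then there is an integer $K$ with the following property. For every $\eta>0$, some game satisfying Assumption 3.1, with $f_i=\Phi$ and $\Omega_i=\mathbb R^{2K}$ for all $i$, gives (3)–(4) a periodic solution on which $x_j$ is not constant.*

**Proof.** By rescaling time, take $\eta=1$.

*Step 1: the critical frequency.* Choose $\nu_0>0$ such that $Y_j(\iota\nu_0)=-\gamma_1+\iota\gamma_2$ with $\gamma_1>0$. Then $\mathrm{Im}\,R_{jj}(\iota\nu_0)>0$, so $\mathrm{Im}\,\zeta_j(\iota\nu_0)<0$. Lemma 2.3 gives
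$$\nu_0<d_j,\qquad\gamma_2=(1-\beta_j)\nu_0\,\mathrm{Re}\,R_{jj}(\iota\nu_0)\ge0 .$$
Consequently, for $t\ge0$,
$$\int_0^te^{-d_js}(\gamma_1\cos\nu_0s+\gamma_2\sin\nu_0s)\,ds\ge c\min\{t,1\}.\tag{15}$$
Indeed, the sine integral is non-negative because the exponential decreases. The cosine integral has slope one at zero and increases while $\nu_0t\le\pi/2$. Afterwards it equals
$$\frac{d_j+e^{-d_jt}(\nu_0\sin\nu_0t-d_j\cos\nu_0t)}{d_j^2+\nu_0^2}\ge\frac{d_j(1-\sqrt2e^{-\pi/2})}{d_j^2+\nu_0^2}>0 .$$

*Step 2: the scalar inequalities.* For $\sigma>0$, choose $v\in\mathbb R^n$ with
$$(Lv)_i=-\sigma\quad(i\ne j),\qquad(Lv)_j=\sigma(1-\pi_j)/\pi_j .$$
This is possible because the prescribed vector is orthogonal to $(\pi_i)$. Put
$$F_i=\sigma\quad(i\ne j),\qquad F_j(t)=\gamma_1\cos\nu_0t+\gamma_2\sin\nu_0t-(Lv)_j .$$
By (15), we can fix $\sigma$ so small that each $F_i$ satisfies (14) with $d=d_i$ and $\sigma_0=\sigma/2$.

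Apply Proposition 4.1 with $M=\max_{i,k}|v_k-v_i|$. It gives a common period $T=2\pi N/\nu_0$, with $N$ an integer, and trigonometric polynomials $b_1,\dots,b_n$. Let $K\ge N$ bound their degrees, and put $\nu_r=2\pi r/T$ for $1\le r\le K$. In particular, $\nu_N=\nu_0$.

*Step 3: the motion.* Each player has decision space $\mathbb C^K$. Let $\alpha_{jN}=1$, and let all other $\alpha_{lr}$ equal a number $\alpha>0$ chosen below. Define
$$w_l(t)=\big(\alpha_{lr}e^{\iota\nu_rt}\big)_r,\qquad u_l(t)=\big(Y_l(\iota\nu_r)\alpha_{lr}e^{\iota\nu_rt}\big)_r,\qquad X_k(t)=\big(R_{kl}(\iota\nu_r)\alpha_{lr}e^{\iota\nu_rt}\big)_{l,r}.$$
By (7), these signals satisfy (6) with $\hat x_k=X_k$, and $x_j$ is not constant. They solve (3)–(4) provided that
$$\nabla_{x_i}\Phi(X_i(t))=-u_i(t)\qquad\text{for all }i,t.\tag{16}$$
Note that $X_k(t)=U(t)X_k(0)$, where the isometry $U(t)$ multiplies coordinate $(l,r)$ by $e^{\iota\nu_rt}$.

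Let $q_i(t)=\langle u_i(0),w_i(t)\rangle$, a trigonometric polynomial with mean zero. As $\alpha\to0$, the function $-(Lv)_i-q_i(-t)$ converges uniformly to $F_i(t)$. We can therefore fix $\alpha$ so that
$$H_i(t):=d_ib_i(t)-\dot b_i(t)-(Lv)_i-q_i(-t)>0\qquad\text{for all }i,t .$$

*Step 4: the convexity gaps.* Define
$$B_{ii}(t)=b_i(-t),\qquad B_{ik}(t)=\frac{\mathrm{av}(b_i)+v_k-v_i}{\mathrm{av}(H_i)}\,H_i(-t)\quad(k\ne i).$$
These are trigonometric polynomials of degree at most $K$. For $k\ne i$ they are strictly positive, by the choice of $M$. Since $\mathrm{av}(H_i)=\sum_ka_{ik}(\mathrm{av}(b_i)+v_k-v_i)$, we have $\sum_ka_{ik}B_{ik}(t)=H_i(-t)$. Hence
$$\mathrm{av}(B_{ik})=\mathrm{av}(b_i)+v_k-v_i,\qquad\dot B_{ii}+\sum_kl_{ik}B_{ik}=(Lv)_i+q_i .\tag{17}$$

*Step 5: the gradients.* For each $r$, the matrix $[R_{kl}(\iota\nu_r)\alpha_{lr}]_{k,l}$ is invertible. Matching Fourier coefficients, we obtain $G_i\in(\mathbb C^K)^n$ such that
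$$\langle G_i,X_k(t)\rangle=\mathrm{av}(B_{ik})-B_{ik}(t)\qquad\text{for all }k,t.\tag{18}$$
By (6), (17), (18) and $L\mathbf 1=0$,
$$\langle G_i,E_iw_i(t)\rangle=\Big\langle G_i,\dot X_i(t)+\sum_kl_{ik}X_k(t)\Big\rangle=-q_i(t)=-\langle u_i(0),w_i(t)\rangle .$$
The vectors $w_i(t)$ span $\mathbb R^{2K}$, so the $i$th block of $G_i$ is $-u_i(0)$. Thus the $i$th block of $G_i(t):=U(t)G_i$ is $-u_i(t)$.

Equations (17) and (18), with $B_{ii}(0)=0$, also give
$$v_k-v_i-\langle G_i(s),X_k(t)-X_i(s)\rangle=B_{ik}(t-s).\tag{19}$$

*Step 6: the potential.* Assign the value $v_k$ and the gradient $G_k(t)$ to the point $X_k(t)$. This is well defined. Indeed, if $X_k(t)=X_i(s)$, then (19) gives $B_{ik}(t-s)+B_{ki}(s-t)=0$, which forces $k=i$ and $t-s\in T\mathbb Z$.

Write $\Delta X=X_k(t)-X_i(s)$ and $\Delta G=G_k(t)-G_i(s)$. For $k\ne i$, the function $B_{ik}$ has a positive minimum, and both differences are bounded. For $k=i$, we have $B_{ii}(t-s)\ge c\,\mathrm{dist}(t-s,T\mathbb Z)^2$, and both differences have norm at most $C\,\mathrm{dist}(t-s,T\mathbb Z)$. Hence some $\kappa>0$ satisfies
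$$B_{ik}(t-s)\ge\kappa\big(\|\Delta X\|^2+\|\Delta G\|^2\big)\qquad\text{for all }i,k,s,t .$$

Subtract $\frac\kappa2\|X\|^2$ from the assigned values and $\kappa X$ from the assigned gradients. For these new data, the left side of (19) becomes
$$B_{ik}(t-s)-\frac\kappa2\|\Delta X\|^2\ge\frac{\kappa}{2(1+\kappa^2)}\|\Delta G-\kappa\Delta X\|^2 .$$
Lemma 2.1 extends the new data to a convex function $\Psi$ with Lipschitz gradient. Then $\Phi=\Psi+\frac\kappa2\|\cdot\|^2$ satisfies Assumption 3.1 and $\nabla\Phi(X_i(t))=G_i(t)$. This gives (16), and completes the proofs of Theorems 4.4 and 4.1. ■

**Remark 4.3.** The orbit is bounded, so it persists under any decision sets that contain it in their interior. The dimension $2K$ depends on the graph and on the $\beta_j$. We do not claim that (5) is necessary for scalar decisions.

## 5. Examples

Call a graph *gain-free* if statement (b) of Theorem 4.1 holds with all $\beta_j=0$. By Theorem 4.1 and Lemma 2.3, this is equivalent to $\mathrm{Im}\,\zeta_j(\iota\nu)\ge0$ for all $j$ and all $\nu>0$.

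**Proposition 5.1.** *Every connected undirected graph is gain-free. So is every strongly connected digraph with $\pi_ia_{ik}=\pi_ka_{ki}$ for all $i,k$.*

**Proof.** The Laplacian is diagonally similar to a symmetric positive semidefinite matrix. Hence $R_{jj}(s)=\sum_k\gamma_k/(s+\lambda_k)$ with $\gamma_k,\lambda_k\ge0$, and $\mathrm{Im}\,R_{jj}(\iota\nu)\le0$. ■

In a directed ring, player $i$ receives only from player $i-1$ modulo $n$, with weight $d_i$. Then (2) becomes
$$\zeta_j(s)=s+d_j-d_j\prod_{k\ne j}\frac{d_k}{s+d_k}.\tag{20}$$

**Proposition 5.2.** *The directed ring with unit weights is gain-free if and only if $n\le12$.*

**Proof.** With $m=n-1$ and $\nu=\tan\varphi$, $0<\varphi<\pi/2$, (20) gives
$$\mathrm{Im}\,\zeta_j(\iota\nu)=\tan\varphi+\cos^m\varphi\,\sin m\varphi .$$
For fixed $y=m\varphi$, increasing $m$ decreases $\tan(y/m)$ and increases $\cos^m(y/m)$. A violation for one $m$ therefore gives one for every larger $m$, and it suffices to examine $m=11$ and $m=12$.

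For $m=12$ and $\varphi=\pi/9$, the first term is below $0.37$ and the second is below $-0.40$. The condition fails.

For $m=11$, use $\cos\varphi\le e^{-\varphi^2/2}$ and $\tan\varphi\ge\varphi e^{\varphi^2/3}$, which follow from the power series of $\ln\cos\varphi$ and $\ln(\tan\varphi/\varphi)$. A violation would require $y>\pi$ and
$$\ell(y):=\ln\frac{11|\sin y|}{y}-\frac{35y^2}{726}>0 .$$
For $y\ge2\pi$ we have $\ell<0.6-1.9$. On $(\pi,2\pi)$ we have $\ell''<-0.9$, while $\ell(4\pi/3)<-0.02$ and $|\ell'(4\pi/3)|<0.07$. Hence $\ell<-0.02+0.07^2/1.8<0$ there. ■

The next example shows that strengthening one link can destroy convergence, and that quadratic games need not reveal this.

**Proposition 5.3.** *The directed ring with four players and weights $(A,1,1,1)$ is gain-free if and only if $A\le108$. Nevertheless, for all $A>108$ close enough to $108$, system (3)–(4) with $\beta_j=0$ is exponentially stable at every gain in every unconstrained game satisfying Assumption 3.1 with quadratic $\Phi$.*

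**Proof.** By (20),
$$\mathrm{Im}\,\zeta_1(\iota\nu)=\nu\Big(1-A\frac{\nu^2-3}{(1+\nu^2)^3}\Big).$$
The fraction has maximum $1/108$, attained only at $\nu=\sqrt5$. For $j\ne1$, the product in (20) has modulus below one, and its phase lag lies in $(0,\pi)$ when $\nu<1$. Thus $\mathrm{Im}\,\zeta_j(\iota\nu)>0$ for all $\nu>0$. This proves the first claim.

For the second, take $\eta=1$ and $\Phi=\frac12x^TJx$ with $J\succ0$. The system is stable for $J=I$ and never has a zero eigenvalue. Since the positive definite cone is connected, it suffices to exclude eigenvalues $\iota\nu$ with $\nu>0$.

For such an eigenvector, put $\Gamma_{il}=\overline{w_i}^{\,T}J_{il}w_l$. Then $\Gamma\succeq0$, and (7) gives $\sum_lR_{il}\Gamma_{il}=-Y_i\|w_i\|^2/m_i$. Suppose that a diagonal matrix $D$ has two properties: the Hermitian part of $DR$ is positive semidefinite, and $\mathrm{Re}(D_{ii}Y_i)>0$ for all $i$. Then
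$$0\le\mathrm{Re}\sum_{i,l}(DR)_{il}\Gamma_{il}=-\sum_i\mathrm{Re}(D_{ii}Y_i)\|w_i\|^2/m_i ,$$
so $w=0$ and the eigenvector vanishes.

For $D_0=\mathrm{diag}\{\pi_i\}$, the Hermitian form of $D_0R$ at a vector $v$ is $\frac12\sum_{i,k}\pi_ia_{ik}|(Rv)_i-(Rv)_k|^2$. It is non-negative and vanishes only on multiples of $\mathbf 1$. Hence $D_0$ has both properties wherever $\mathrm{Im}\,\zeta_1>0$.

At $(A,\nu)=(108,\sqrt5)$, let $D_1=\mathrm{diag}\{\overline{Y_1},\iota-\overline{Y_1},0,0\}$. Then $\mathbf 1^TD_1R\mathbf 1=1/\nu>0$ and $Y_1\ne0$. For small $\epsilon>0$, the matrix $D_0+\epsilon D_1$ therefore has both properties strictly, and keeps them in a neighborhood of $(108,\sqrt5)$. For $A$ close to $108$, this neighborhood contains every frequency with $\mathrm{Im}\,\zeta_1\le0$. ■

**Proposition 5.4.** *A common value $\beta_j=\beta\in[0,1]$ satisfies (5) on all strongly connected weighted digraphs if and only if $\beta=1$.*

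**Proof.** Condition (5) is trivial for $\beta=1$. For the converse it suffices to show that echo indices are unbounded. Fix $0<\varphi<\pi/2$, and put $\nu=2\pi-\varphi$ and $A=\nu/(\sin\varphi+\cos\varphi-1)$. Consider the ring with $d_1=A$ and $m$ further players, each with weight $m$. As $m\to\infty$, (20) gives
$$\zeta_1(\iota\nu)\to\iota\nu+A(1-e^{-\iota\nu})=A(1-\cos\varphi)(1-\iota).$$
Hence $\nu\,\mathrm{Im}\,R_{11}(\iota\nu)\to\frac12(\cot\frac\varphi2-1)$, which is unbounded as $\varphi\to0$. ■

## 6. Conclusion

For algorithm (3) and strongly convex potential games of arbitrary dimension, one explicit inequality per player decides whether time-scale separation is needed. Undirected networks never need it. Directed networks can, and feeding back the full disagreement is the only choice in the family that removes the need on all of them. Under Assumption 3.2, the same inequality gives exact convergence with nonlinear shared constraints. The corresponding criteria for scalar decisions and for switching graphs are not settled here.

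## Appendix A. Proof of Lemma 2.3

If some node of a digraph has a path to every other node, zero is a simple eigenvalue of its Laplacian and all other eigenvalues have positive real part (Ren & Beard, 2005). This applies to the matrix $L'$ obtained by multiplying row $j$ of $L$ by $\beta$. In the coordinates $(y_i-y_j)_{i\ne j}$, the map induced by $L'$ on $\mathbb R^n/\mathrm{span}\{\mathbf 1\}$ is $L_j+\beta\mathbf 1a_j^T$. This proves the first claim.

It follows that both $\iota\nu I+L$ and $\iota\nu I+L_j$ are invertible. Since $L_j\mathbf 1=(a_{kj})_{k\ne j}$, the Schur complement formula gives $R_{jj}=1/\zeta_j$. The entries of $e^{-L_jt}$ and $L_j\mathbf 1$ are non-negative, so
$$|\zeta_j(\iota\nu)-\iota\nu-d_j|\le\int_0^\infty a_j^Te^{-L_jt}L_j\mathbf 1\,dt=a_j^T\mathbf 1=d_j .$$
Both inequalities of the second claim follow. ■

## Appendix B. Proof of Proposition 4.1

By (14), $F(0)>\sigma_0$. Choose $t_0\in(0,1)$ with $F>\sigma_0$ on $[-t_0,t_0]$, and $t_1\in(0,t_0)$ with $\int_0^{t_1}(F-\sigma_0)\le c_0t_0/2$. Let $\chi_0:[0,\infty)\to[0,1]$ be smooth, zero near $0$ and one on $[t_1,\infty)$. Put
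$$b_0(t)=\int_0^te^{d(t-s)}\chi_0(s)(F(s)-\sigma_0)\,ds .$$
Then $b_0\ge0$ on $[0,t_0]$, and (14) gives $b_0(t)\ge\frac12c_0t_0e^{dt}$ for $t\ge t_0$.

Let $T>2$ be a multiple of $T_0$. Take a smooth non-increasing $\chi_1:[0,T]\to[0,1]$ that equals one on $[0,T-t_0]$ and zero near $T$. The function $b_1=\chi_1b_0$ extends to a smooth non-negative $T$-periodic function that vanishes near $T\mathbb Z$. Since $\chi_0\chi_1<1$ only where $F>\sigma_0$,
$$\dot b_1\le db_1+\chi_0\chi_1(F-\sigma_0)\le db_1+F-\sigma_0 .$$
The exponential lower bound on $b_0$ gives $\mathrm{av}(b_1)>M$ for all large $T$.

The function $b_1(t)/(1-\cos(2\pi t/T))$, extended by zero on $T\mathbb Z$, is smooth, periodic and non-negative. Its Fejér means plus a small constant give strictly positive trigonometric polynomials $P$ that approximate it in $C^1$. For a close enough approximation, $b(t)=(1-\cos(2\pi t/T))P(t)$ has all the required properties. ■
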